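# Efficient correlation estimators from compressed samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors reduce $N$ samples of two stationary signals to $M$ samples with a common random matrix. Zebadua, Amblard, Moisan and Michel computed the variance of the inner product of the compressed vectors at a fixed rate $N/M$. We determine the best variance that can be obtained from the same data. We construct an unbiased estimator that needs no knowledge of the spectrum, and we bound its loss explicitly for Gaussian and non-Gaussian signals. For Gaussian signals we prove a matching local minimax bound over all estimators. The result holds for every matrix with independent and identically distributed entries of kurtosis $o(N)$. It covers any number of sensors, receivers that keep their own signal uncompressed, and sensors that also transmit their energies or other quadratic statistics. The gain in variance can be arbitrarily large, and the loss vanishes when the signals occupy less than a fraction $M/N$ of the frequencies.

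## I. Motivation and overview

Passive monitoring relies on correlations between signals recorded at different places. Transmission is expensive, so each sensor shortens its record before sending it. We ask how much precision this has to cost.

### A. Constraints

We keep the acquisition scheme of [1]. The sensors multiply their records $\mathbf x,\mathbf y\in\mathbb R^N$ by the same $M\times N$ matrix $\Phi$, whose entries are independent and identically distributed (i.i.d.). The receiver knows $\Phi$, but not the spectra. *Only the processing at the receiver is changed.*

### B. Solutions explored

Let $\Gamma$ be the covariance matrix of $(x(t),y(t+\tau))$, let $\alpha=\lim N/M$, and put $q(B)=B_{11}B_{22}+B_{12}^2$. The *loss* of an estimator is the limit of $N$ times its excess variance over $c_N=\mathbf x^\top\mathbf y/N$.

The main result of [1] is that the normalized inner product $C_N$ of $\Phi\mathbf x$ and $\Phi\mathbf y$ has loss $\alpha q(\Gamma)$, plus a term proportional to a constant $c_{4,\varphi}$. This constant vanishes exactly when the kurtosis of the entries is $o(N)$. For Gaussian signals, [1] also shows that subsampling without replacement has loss $(\alpha-1)q(\Gamma)$.

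Other reductions of variance are known. Li, Hastie and Church [2] use the norms of the two vectors in a likelihood. This replaces $q(\Gamma)$ by $\Gamma_{11}\Gamma_{22}(1-\rho^2)^2/(1+\rho^2)$, where $\rho$ is the correlation coefficient. Kang et al. [3] relate such likelihood estimators to control variates. The binning scheme of Li and Li [4] replaces the factor $\alpha$ by $\alpha-1$. None of these methods uses the temporal structure of the signals.

Concerning limits, Romero et al. [5] study when a structured covariance remains identifiable. Azizyan et al. [6] give minimax rates for independently compressed, independent vectors. Pakrooh et al. [7] compute the Fisher information after random compression for parameters in the mean of a Gaussian vector. We know of no earlier exact bound for correlation functions.

Our analysis is closest to that of LeJeune et al. [8], who showed that sketching a pseudoinverse acts as a ridge penalty. For one channel and entries with more than eight bounded moments, Lemmas 2 and 3 below are averaged forms of their equivalences. We need versions for several channels that share one matrix, and we prove them by the usual leave-one-out method [9]. The basic quadratic form in our estimator follows Rao's minimum norm principle [10].

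### C. Overview

Let $S(\omega)$ be the spectral density matrix of $(x(t),y(t+\tau))$, and let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$. Define the real symmetric matrix $K$ by $\langle S(S+K)^{-1}\rangle=\alpha^{-1}I$, as made precise below. In the setting of [1] with $c_{4,\varphi}=0$, we obtain the loss

$$\delta^\star=(\alpha-1)\Big[q(\Gamma)-q\Big(\Gamma-\frac{K}{\alpha-1}\Big)\Big],\tag{1}$$

and we show that it cannot be lowered for Gaussian signals. For nonzero signals it is always smaller than the loss of $C_N$. It is at most $(\alpha-1)q(\Gamma)$, with strict inequality when neither signal is white.

### D. Organization

Section II defines the estimators, states the general theorem and compares it with earlier results. Section III lists what remains open. All proofs are gathered in Section IV.

## II. Estimation of the correlation

### A. Signals and data

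A *symbol* is a continuous Hermitian matrix function $F(\omega)$ with real Fourier coefficients $F_k=\langle Fe^{ik\omega}\rangle$. We write $T(F)$ for the block Toeplitz matrix $(F_{s-t})_{s,t\le N}$. Inequalities between symbols hold at every frequency, in the positive semidefinite order.

Fix a nondecreasing concave weight $w\ge1$ that tends to infinity, and put $\|F\|_w=\sum_k w(|k|)\|F_k\|$. The weight may grow arbitrarily slowly, so that any absolutely summable covariance can be accommodated. Products of symbols of finite norm have finite norm.

The signal $z(t)\in\mathbb R^d$ has zero mean, is stationary up to order four, and has spectral density $S$. Its $N$ samples are stacked in $\mathbf z$, whose covariance is $T(S)$. The class $\mathcal P_b$ consists of the laws for which both $\|S\|_w$ and the sum of the absolute fourth-order cumulants, over all channels and three lags, are at most $b$.

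For a trigonometric polynomial symbol $W$, the target and its uncompressed estimator are

$$\theta(S)=\langle\operatorname{tr}WS\rangle,\qquad c_N(W)=N^{-1}\mathbf z^\top T(W)\mathbf z .$$

The bias of $c_N(W)$ is $O(1/N)$, and it is zero for constant $W$. For Gaussian signals, $N\operatorname{Var}[c_N(W)]\to v(S)=2\langle\operatorname{tr}[(WS)^2]\rangle$.

Up to a known scale, the rows of $\Phi$ are $\xi_1^\top,\dots,\xi_M^\top$. Their entries are i.i.d., independent of the signal, with mean 0, variance 1 and fourth moment $\mu$. Their law may depend on $N$. We assume

$$N/M\to\alpha\in(1,\infty),\qquad \mu=o(N),\tag{2}$$

and write $\gamma=1/\alpha$. Since $c_{4,\varphi}=\lim(\mu-3)/M$, the second condition says that $c_{4,\varphi}=0$.

The *data* consist of $\Phi$ and the following:

- the first $p\ge1$ channels, each compressed by $\Phi$;
- the other $d-p$ channels, uncompressed;
- the numbers $c_N(W')$ for $W'$ in a fixed finite-dimensional real space $\mathcal A$ of trigonometric polynomial symbols.

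The *basic case*, which is that of [1], has $d=p=2$, $z(t)=(x(t),y(t+\tau))$, $W=\frac12\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\mathcal A=\{0\}$.

### B. The equivalent noise

Let $J$ consist of the first $p$ columns of $I_d$. For $S>0$ and $\lambda\ge0$, Lemma 1 shows that

$$J^\top\big\langle(S+J\kappa J^\top)^{-1}\big\rangle J=(1-\gamma)\kappa^{-1}+\lambda\kappa^{-2}\tag{3}$$

has a unique real positive definite solution $\kappa$. We put $K_\lambda(S)=J\kappa J^\top$. For any $S\ge0$, the decreasing limit $K=K(S)=\lim_{\varepsilon\downarrow0}K_0(S+\varepsilon I)$ exists, and it equals $K_0(S)$ when $S>0$. Define

$$\delta_S(W)=2\big\langle\operatorname{tr}[(W(S+K))^2]-\operatorname{tr}[(WS)^2]\big\rangle-\frac{2\alpha}{\alpha-1}\operatorname{tr}\big[(\langle W\rangle K)^2\big],\tag{4}$$

$$\delta^\star(S)=\min_{W'\in\mathcal A}\delta_S(W-W').$$

The quadratic form $\delta_S$ is nonnegative by Lemma 3, so the minimum exists. The first term of (4) is the cost of adding white Gaussian noise of covariance $K$ to the signal.

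### C. Estimators

Put $\mathbf J=I_N\otimes J$ and $V_k=N^{-1/2}\xi_k\otimes I_p$. Let $O\mathbf z$ list the compressed samples $V_k^\top\mathbf J^\top\mathbf z$ and the uncompressed channels. Let $\Lambda$ be the diagonal 0–1 matrix that marks the compressed samples in this list.

For a trial spectrum $S_0>0$, a number $\lambda\ge0$ and a trigonometric polynomial symbol $W_0$, write $K_\lambda(S_0)=J\kappa J^\top$. Define

$$\begin{aligned}
Q&=O^\top\big(O\,T(S_0)\,O^\top+\lambda\Lambda\big)^{+}O,\\
D&=(S_0+J\kappa J^\top)W_0(S_0+J\kappa J^\top)-J\dot\kappa J^\top,\\
A&=Q\,T(D)\,Q,
\end{aligned}\tag{5}$$

where $+$ denotes the pseudoinverse and $\dot\kappa$ is the unique solution of

$$(1-\gamma)\dot\kappa+\lambda(\kappa^{-1}\dot\kappa+\dot\kappa\kappa^{-1})=\kappa J^\top\langle W_0\rangle J\kappa .\tag{6}$$

The form $\mathbf z^\top A\mathbf z$ is a function of the data. So are the back-projections $\hat{\mathbf z}_k=(\xi_k\xi_k^\top\otimes I_d)\mathbf z$ and, for a deterministic symmetric $B$, the U-statistic

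$$U_m(B)=\frac1{Nm(m-1)}\sum_{k\ne l\le m}\hat{\mathbf z}_k^\top B\hat{\mathbf z}_l .$$

Its conditional mean given $\mathbf z$ is $\mathbf z^\top B\mathbf z/N$. Therefore

$$C=N^{-1}\mathbf z^\top A\mathbf z+U_M\big(T(W_0)-\mathrm EA\big)\tag{7}$$

satisfies $\mathrm E[C\mid\mathbf z]=c_N(W_0)$, whether or not the trial spectrum is correct. The matrix $\mathrm EA$ does not depend on the signal.

The final estimator $C_N^\star$ is a weighted mean of estimators of this type. Its weights, given in Section IV-D, are computed from a vanishing fraction of the rows.

### D. Asymptotic behavior at a fixed compression rate

**Theorem.** *Assume (2).*

*(a) The estimator $C_N^\star$ does not depend on the law of the signal, and $\mathrm E[C_N^\star\mid\mathbf z]=c_N(W)$. For every law in $\bigcup_b\mathcal P_b$,*

$$\limsup_{N\to\infty}N\big(\operatorname{Var}[C_N^\star]-\operatorname{Var}[c_N(W)]\big)\le\delta^\star(S).$$

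*(b) For Gaussian signals and every $S\ge0$ with $\|S\|_w<\infty$,*

$$\lim_{\varepsilon\downarrow0}\ \liminf_{N\to\infty}\ \inf_{\hat\theta}\ \sup_{S'\ge0,\ \|S'-S\|_w\le\varepsilon}N\,\mathrm E_{S'}\big[(\hat\theta-\theta(S'))^2\big]=v(S)+\delta^\star(S),$$

*where $\hat\theta$ ranges over all measurable functions of the data. The estimator $C_N^\star$ attains this value, also with $\limsup$ in place of $\liminf$.*

*(c) If moreover $S>0$, any estimators that are unbiased for the Gaussian laws in a fixed neighborhood of $S$ satisfy $\liminf N\operatorname{Var}_S[\hat\theta]\ge v(S)+\delta^\star(S)$.*

For $p=d$ and constant $W$, put $\Gamma=\langle S\rangle$ and $\Delta=\Gamma-K/(\alpha-1)$. Then (4) reads

$$\delta_S(W)=2(\alpha-1)\big(\operatorname{tr}[(W\Gamma)^2]-\operatorname{tr}[(W\Delta)^2]\big),\tag{8}$$

which gives (1) in the basic case. Section IV-F shows that $\Delta\ge0$, and that $\Delta_{ii}>0$ when channel $i$ is not white. This proves the comparisons made after (1). Three further consequences concern the cross-correlation of two channels.

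- **Concentrated spectra.** In the basic case, suppose that $S\le\sigma I$ outside a fraction $\beta<1/\alpha$ of the frequencies. Then
$$\delta^\star\le\frac{\sigma\operatorname{tr}\Gamma}{1/\alpha-\beta}.\tag{9}$$
In particular, there is no loss if $\sigma=0$. As another example, take independent Gaussian signals, each made of unit white noise and an interferer of power $\nu$. Let the interferers occupy disjoint bands of total fraction $\beta$. Then $v=1+2\nu$ and $v+\delta^\star=O(\nu)$. The loss of $C_N$ is $\alpha(1+\nu)^2$, and the reductions in [2] and [4] leave it of order $\nu^2$.

- **Transmitted energies.** Let $\mathcal A$ be the constant diagonal matrices. Minimizing only the first term of (8) gives
$$\delta^\star\le(\alpha-1)\Gamma_{11}\Gamma_{22}\frac{(1-\rho^2)^2}{1+\rho^2},$$
which is already below the value in [2] for $|\rho|<1$. Minimizing all of (8) gives the optimum.

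- **A receiver that holds $\mathbf y$.** For $p=1$, $\mathcal A=\{0\}$ and $S>0$, we get $\delta^\star=\kappa\Gamma_{22}$. Here $\langle s/(s+\kappa)\rangle=1/\alpha$ and $s=S_{11}-|S_{12}|^2/S_{22}$. Thus $\kappa$ depends only on the part of $x$ that is incoherent with $y$.

### E. Influence of the distribution of the entries

The optimum is the same for Gaussian matrices, Bernoulli matrices, and ternary matrices whose mean number of nonzero entries per column tends to infinity, however slowly.

For $0<c_{4,\varphi}<\infty$ we do not determine the optimum. The familiar device of orthogonalizing the rows still gives a gain. Let $P_\Phi$ be the projector on the row space of $\Phi$ and $r$ its rank, the matrix being redrawn if it is zero.

**Proposition.** *In the basic case, let the entries be symmetric with $c_{4,\varphi}<\infty$, and let the signals be Gaussian. Then $C_N^\perp=\mathbf x^\top P_\Phi\mathbf y/r$ is unbiased, and*

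$$N\big(\operatorname{Var}[C_N^\perp]-\operatorname{Var}[c_N]\big)=(\mathrm E[N/r]-1)\,q(\Gamma)+o(1)\le(\alpha+c_{4,\varphi})\,q(\Gamma)+o(1).$$

The corresponding loss in [1] is $(\alpha+c_{4,\varphi})q(\Gamma)+c_{4,\varphi}\Gamma_{12}^2$.

### F. AR(1) Gaussian case

Consider the power of a unit-variance AR(1) process with parameter $a$, so that $d=p=1$ and $W=1$. Here $v=2(1+a^2)/(1-a^2)$, and integration gives $\langle S/(S+K)\rangle=(1+vK+K^2)^{-1/2}$. Hence

$$K=\sqrt{v^2/4+\alpha^2-1}-v/2,\qquad\delta^\star=4K-\frac{2K^2}{\alpha-1}.$$

For $\alpha=10$ the values are as follows.

| $a$ | 0 | 0.7 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $v$ | 2 | 5.84 | 19.1 | 39.0 | 199 |
| loss of $C_N$ | 20 | 20 | 20 | 20 | 20 |
| loss of subsampling | 18 | 18 | 18 | 18 | 18 |
| optimal loss $\delta^\star$ | 18 | 17.5 | 13.0 | 8.29 | 1.93 |

The losses found in [1] do not depend on $a$, whereas $\delta^\star\to0$ as $|a|\to1$.

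## III. Concluding remarks

For Gaussian signals and i.i.d. matrices with $c_{4,\varphi}=0$, the cost of compression is now known exactly. The gain is paid for at the receiver, which must solve linear systems and store calibration matrices. The construction is asymptotic, and we give no finite-sample tuning.

The lower bound treats the whole spectral matrix as unknown, so a parametric model or a non-Gaussian signal may allow a smaller loss. The optimal loss for very sparse matrices and for one-bit samples remains open.

## IV. Proofs

### A. Conventions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c$ depend neither on $N$ nor on the law within $\mathcal P_b$.

For deterministic matrices, $X\sim Y$ means that both have bounded operator norm and $\|X-Y\|_F^2=o(N)$. Given the first condition, the second is equivalent to $X-Y$ having nuclear norm $o(N)$.

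We use these standard facts.

- For continuous matrix functions, $T$ preserves order, $\|T(F)\|\le\sup\|F\|$ and $T(F)T(F')\sim T(FF')$. If $F>0$, then $T(F)^{-1}\sim T(F^{-1})$ [11].
- If $f$ is a function of independent rows and $f_k$ does not depend on row $k$, then $\operatorname{Var}f\le\sum_k\mathrm E(f-f_k)^2$. This is the Efron–Stein inequality [12].
- For symmetric $B$, the quantity $\operatorname{tr}[(BX)^2]$ is nonnegative and nondecreasing in $X\ge0$.

Expanding fourth moments gives, for deterministic $B$ and $a$,

$$\begin{gathered}
\operatorname{Var}[\xi_1^\top B\xi_1]\le2\|B\|_F^2+\mu\sum_tB_{tt}^2,\\
\mathrm E(a^\top\xi_1)^4\le3\|a\|^4+\mu\|a\|_4^4,\qquad \mathrm E(a^\top\mathbf z)^4\le c\|a\|^4 .
\end{gathered}\tag{10}$$

The last bound uses the summability of the cumulants and $4|a_ia_ja_ka_l|\le a_i^4+a_j^4+a_k^4+a_l^4$.

### B. Random matrices

**Lemma 1.** *For $S>0$ and $\lambda\ge0$, equation (3) has a unique solution $\kappa>0$. It is nondecreasing in $(S,\lambda)$. It is continuous along decreasing sequences whose limiting symbol is positive definite.*

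*Proof.* Put $G=(S+J\kappa J^\top)^{-1}$. Woodbury's identity gives $(J^\top S^{-1}J+\kappa^{-1})^{-1}=\kappa-\kappa J^\top GJ\kappa$. Thus (3) is equivalent to

$$\kappa=\Psi(\kappa):=\alpha\big[\lambda I+\langle(J^\top S^{-1}J+\kappa^{-1})^{-1}\rangle\big].$$

The map $\Psi$ is continuous, bounded in $\kappa$, and nondecreasing in $(\kappa,S,\lambda)$. It preserves real matrices because $S(-\omega)=\overline{S(\omega)}$. If $S\ge sI$ with $s>0$, then $\Psi((\alpha-1)sI)\ge(\alpha-1)sI$. The iterates from this point therefore increase to a fixed point $\kappa$.

Next, $\Psi(t\kappa')<t\Psi(\kappa')$ for $t>1$ and $\kappa'>0$. Suppose that $\Psi(\kappa')\le\kappa'$, and let $t$ be the least number with $\kappa\le t\kappa'$. If $t>1$, then $\kappa\le\Psi(t\kappa')<t\kappa'$, a contradiction. Hence every fixed point $\kappa$ satisfies

$$\Psi(\kappa')\le\kappa'\ \Longrightarrow\ \kappa\le\kappa'.\tag{11}$$

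Uniqueness and monotonicity follow. Along a decreasing sequence, the solutions decrease and stay above the solution for the limiting parameters. Their limit solves the limiting equation. ∎

For the rest of this subsection, use (5) with $S_0=S>0$ and $W_0=W$, and put $\Sigma=T(S)$. The definition of $Q$ gives

$$0\le Q\Sigma Q\le Q\le\Sigma^{-1},\qquad Q(\Sigma')-Q(\Sigma)=-Q(\Sigma')(\Sigma'-\Sigma)Q(\Sigma).\tag{12}$$

For $\lambda=0$, the matrix $\Sigma^{1/2}Q\Sigma^{1/2}$ is the orthogonal projector on the range of $\Sigma^{1/2}O^\top$. For $\lambda>0$,

$$\Sigma-\Sigma Q\Sigma=\mathbf J\Pi\mathbf J^\top,\qquad\Pi=\Big(\mathbf J^\top\Sigma^{-1}\mathbf J+\lambda^{-1}\sum_kV_kV_k^\top\Big)^{-1}.\tag{13}$$

Indeed, both sides are the conditional covariance of a Gaussian vector of covariance $\Sigma$, observed through $O$ in independent Gaussian noise of covariance $\lambda\Lambda$.

Let $\Pi_1$ denote $\Pi$ with row 1 removed, and put $H=(\lambda I+V_1^\top\Pi_1V_1)^{-1}$. Then

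$$\Pi=\Pi_1-\Pi_1V_1HV_1^\top\Pi_1,\qquad\lambda^{-1}\Pi V_1=\Pi_1V_1H.\tag{14}$$

For every $\lambda\ge0$, removing a row thus changes $Q$ by a bounded matrix of rank at most $p$.

**Lemma 2.** *For $\lambda\ge0$, we have $\mathrm EQ\sim T(G)$, where $G=(S+K_\lambda(S))^{-1}$.*

*Proof.* First let $\lambda>0$. Let $\bar\Pi$ be the mean of the $N$ diagonal blocks of $\Pi$. Removing a row changes it by $O(1/N)$, so its entries have variance $O(1/N)$. By (10), $\mathrm E\|V_1^\top\Pi_1V_1-\bar\Pi_1\|^2\le c\mu/N$. Hence $\mathrm E\|H-H_*\|^2\to0$, where $H_*=(\lambda I+\mathrm E\bar\Pi)^{-1}$.

Taking expectations in $\Pi\Pi^{-1}=I$ and using (14) gives

$$I=\mathrm E[\Pi]\,\mathbf J^\top\Sigma^{-1}\mathbf J+M\,\mathrm E[\Pi_1V_1HV_1^\top].$$

Replacing $H$ by $H_*$ makes an error of nuclear norm at most $cM\,\mathrm E[\|V_1\|^2\|H-H_*\|]$. This is $o(N)$, since $\mathrm E\|V_1\|^4\le1+\mu/N$. Also $\mathrm E[V_1H_*V_1^\top]=N^{-1}I_N\otimes H_*$ and $\mathrm E\Pi_1\sim\mathrm E\Pi$.

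The matrices $\alpha H_*^{-1}$ lie in a compact set of positive definite matrices. Along any subsequence on which they converge to some $\kappa$, we obtain

$$\mathrm E\Pi\sim T\big((J^\top S^{-1}J+\kappa^{-1})^{-1}\big).$$

Averaging the diagonal blocks gives $\kappa=\Psi(\kappa)$, so Lemma 1 identifies the limit. Since $J(J^\top S^{-1}J+\kappa^{-1})^{-1}J^\top=S-SGS$, equation (13) proves the claim.

For $\lambda=0$, indicate the value of $\lambda$ by a superscript. We have $Q^0\ge Q^\lambda$ and $\operatorname{tr}\Sigma Q^0\le pM+(d-p)N$. By the first part and (3),

$$N^{-1}\mathrm E\operatorname{tr}\Sigma Q^\lambda\to d-(1-\gamma)p-\lambda\operatorname{tr}[(\kappa^\lambda)^{-1}].$$

As $\kappa^\lambda\ge\kappa^0$, the nuclear norm of $\mathrm EQ^0-\mathrm EQ^\lambda$ is at most $c\lambda N+o(N)$, with $c$ independent of $\lambda$. Let $\lambda\downarrow0$. ∎

**Lemma 3.** *For $\lambda\ge0$,*

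$$\mathrm EA\sim T(W),\qquad N^{-1}\mathrm E\operatorname{tr}[(QT(D))^2]\to\langle\operatorname{tr}WD\rangle.\tag{15}$$

*Moreover, $0\le\delta_S(W)\le\delta_{S'}(W)$ whenever $0\le S\le S'$.*

*Proof.* For small $t$, let $\kappa_t>0$ solve

$$(1-\gamma)\kappa_t^{-1}+\lambda\kappa_t^{-2}=J^\top\langle G-tW\rangle J,$$

and put $S_t=(G-tW)^{-1}-J\kappa_tJ^\top$. The curve $\kappa_t$ is smooth, and its derivative at 0 solves (6). Thus $S_t=S+tD+O(t^2)>0$, uniformly in $\omega$.

By construction, $\kappa_t$ solves (3) for $S_t$. Lemma 2 gives $\mathrm EQ(T(S_t))\sim T(G)-tT(W)$. By (12), $Q(T(S_t))=Q-tA+O(t^2)$ in operator norm, uniformly in $N$ and $\Phi$. Therefore $\limsup N^{-1/2}\|\mathrm EA-T(W)\|_F\le c|t|$. Letting $t\to0$ proves the first relation. The second follows from $\operatorname{tr}[(QT(D))^2]=\operatorname{tr}[AT(D)]$.

Now take $\lambda=0$. Then $Q\Sigma Q=Q$ and $D=(S+K)W(S+K)-\frac\alpha{\alpha-1}K\langle W\rangle K$. Consequently,

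$$\delta_S(W)=2\langle\operatorname{tr}W(D-SWS)\rangle=\lim\frac2N\,\mathrm E\operatorname{tr}\big[((A-\mathrm EA)\Sigma)^2\big]\ge0.\tag{16}$$

Let $A'$ correspond to $S'\ge S$. Since $Q\Sigma O^\top=O^\top$,

$$\mathrm E\operatorname{tr}[A\Sigma(A'-A)\Sigma]=\operatorname{tr}[T(D)(\mathrm EA'-\mathrm EA)]=o(N).$$

Hence $\mathrm E\operatorname{tr}[(A'\Sigma)^2]\ge\mathrm E\operatorname{tr}[(A\Sigma)^2]-o(N)$. As $\mathrm EA'\sim\mathrm EA$ and $\Sigma\le T(S')$,

$$\delta_S(W)\le\liminf\frac2N\mathrm E\operatorname{tr}\big[((A'-\mathrm EA')\Sigma)^2\big]\le\delta_{S'}(W).$$

For singular symbols, add $\varepsilon I$ and let $\varepsilon\downarrow0$. ∎

### C. Variance for a fixed trial spectrum

**Lemma 4.** *For deterministic symmetric $B$ of bounded norm, and uniformly on $\mathcal P_b$,*

$$\mathrm E\operatorname{Var}[U_m(B)\mid\mathbf z]\le c\Big(\frac1m+\frac N{m^2}\Big)\frac{\|B\|_F^2+\mu}{N}.$$

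*Proof.* Given $\mathbf z$, the vectors $\hat{\mathbf z}_k-\mathbf z$ are i.i.d. and centered. By (10), their covariance $\Omega$ satisfies

$$\Omega\le\Omega':=2\|\mathbf z\|^2I+\mu\operatorname{diag}_t\big(\|z(t)\|^2I_d\big).$$

The terms of $U_m$ that are linear and bilinear in these vectors are orthogonal, so

$$N^2\operatorname{Var}[U_m(B)\mid\mathbf z]=\frac4m\mathbf z^\top B\Omega B\mathbf z+\frac2{m(m-1)}\operatorname{tr}[(B\Omega)^2].$$

By (10) and Minkowski's inequality, $\mathrm E\|B\mathbf z\|^4\le c\|B\|_F^4$ and $\mathrm E\|\mathbf z\|^4\le cN^2$. Each coordinate of $\mathbf z$ and of $B\mathbf z$ has a bounded fourth moment. Therefore

$$\mathrm E[\mathbf z^\top B\Omega B\mathbf z]\le cN(\|B\|_F^2+\mu),\qquad \mathrm E\operatorname{tr}[(B\Omega)^2]\le\mathrm E\|B\Omega'\|_F^2\le c(N^2\|B\|_F^2+N\mu^2).$$

The bound $\mu\le cN$ finishes the proof. ∎

Now fix $S_0>0$, $\lambda>0$ and $W_0$, and let $S$ be the true spectrum. Put $\chi(S)=\sup_\omega\|S_0^{-1/2}SS_0^{-1/2}\|$ and

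$$F(S)=2\chi(S)^2\langle\operatorname{tr}W_0D\rangle-2\langle\operatorname{tr}[(W_0S)^2]\rangle.\tag{17}$$

This function is defined on all symbols. It is Lipschitz on bounded sets for the supremum norm.

**Lemma 5.** *Let $\ell(\mathbf z)=N\operatorname{Var}[C\mid\mathbf z]$, with $C$ as in (7). Uniformly on $\mathcal P_b$:*

*(i) $\mathrm E\ell\le F(S)+o(1)$;*

*(ii) $\ell\le c+e(\mathbf z)$, where $e\ge0$ and $\mathrm Ee\to0$.*

*Proof.* By Lemmas 3 and 4, the U-statistic in (7) has mean conditional variance $o(1/N)$. It suffices to treat $\mathbf z^\top A\mathbf z/N$. Put $\Sigma=T(S)$ and $\tilde A=A-\mathrm EA$. Then

$$\mathrm E(\mathbf z^\top\tilde A\mathbf z)^2=\operatorname{Var}[\operatorname{tr}A\Sigma]+2\,\mathrm E\operatorname{tr}[(\tilde A\Sigma)^2]+\sum_{i,j,k,l}\mathrm E[\tilde A_{ij}\tilde A_{kl}]\operatorname{Cum}[\mathbf z_i,\mathbf z_j,\mathbf z_k,\mathbf z_l].\tag{18}$$

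*The middle term.* By (12), $Q\Sigma Q\le\chi(S)Q$. Hence

$$\mathrm E\operatorname{tr}[(\tilde A\Sigma)^2]\le\chi(S)^2\,\mathrm E\operatorname{tr}[(QT(D))^2]-\operatorname{tr}[(\mathrm E[A]\Sigma)^2].$$

By (15), the right side is $NF(S)/2+o(N)$. The error is uniform, because $\{\|S\|_w\le b\}$ is compact for the supremum norm and the normalized traces are uniformly Lipschitz on it.

*Removing a row.* Let $Q_1$ and $A_1$ omit row 1, and put $Y=T(S_0)^{-1}\mathbf J\Pi_1V_1$. Equations (13) and (14), applied to $S_0$, give $Q-Q_1=YHY^\top$. Therefore

$$A-A_1=Z\Theta Z^\top,\qquad Z=[\,Y,\ Q_1T(D)Y\,],\qquad\Theta=\begin{pmatrix}HY^\top T(D)YH&H\\H&0\end{pmatrix}.$$

We have $Y^\top Y\le cV_1^\top\Pi_1V_1\le cH^{-1}$ and $\|H\|\le1/\lambda$, so $\|\Theta\|\le c$. Each of the $2p$ columns of $Z$ has the form $N^{-1/2}B_a\xi_1$, with $B_a$ bounded and depending only on the other rows.

*The last term.* By (10), $\mathrm E[(A-A_1)_{ij}^2]\le c\mu/N^2$. Efron–Stein gives $\operatorname{Var}A_{ij}\le c\mu/N$ for all $i,j$. The absolute cumulants in (18) sum to at most $bN$. The last term is thus $O(\mu)=o(N)$.

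*The first term.* We can write $\operatorname{tr}[(A-A_1)\Sigma]=f(X)$, where

$$X=\big(V_1^\top\Pi_1V_1,\ Y^\top T(D)Y,\ Z^\top\Sigma Z\big).$$

Here $f$ is a fixed function, Lipschitz on bounded sets on which its first argument is positive semidefinite. The conditional mean $\bar X$ given the other rows is bounded, and $\mathrm E\|X-\bar X\|^2\le c\mu/N$ by (10).

Also $|f(X)|\le c$, since $A-A_1$ has bounded norm and rank. Treating $\|X-\bar X\|\le1$ and its complement separately, we get $|f(X)-f(\bar X)|\le c\|X-\bar X\|$. Efron–Stein, with $\operatorname{tr}[A_1\Sigma]+f(\bar X)$ as the comparison for row 1, gives $\operatorname{Var}[\operatorname{tr}A\Sigma]\le c\mu=o(N)$. This proves (i).

For (ii), apply Efron–Stein given $\mathbf z$, and then (10):

$$N^{-1}\operatorname{Var}[\mathbf z^\top A\mathbf z\mid\mathbf z]\le c\,\mathrm E\big[\|Z^\top\mathbf z\|^4\mid\mathbf z\big]\le c\frac{\|\mathbf z\|^4}{N^2}+\frac{c\mu}{N^2}\sum_a\mathrm E\big[\|B_a^\top\mathbf z\|_4^4\mid\mathbf z\big].$$

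The second term has mean $O(\mu/N)$. The first is at most $c+c(\|\mathbf z\|^2/N-\langle\operatorname{tr}S\rangle)^2$, and this square has mean $O(1/N)$. ∎

### D. Adaptation and the upper bounds

Enumerate the triples $(S_j,\lambda_j,W_j')$ in which $S_j>0$ is a trigonometric polynomial symbol with rational coefficients, $\lambda_j>0$ is rational, and $W_j'$ lies in a countable dense subset of $\mathcal A$. Let $F_j$ be the function (17) for $(S_j,\lambda_j,W-W_j')$. Then

$$\inf_jF_j(S)\le\delta^\star(S).\tag{19}$$

To see this, choose $S+\varepsilon I\le S_j\le S+2\varepsilon I$. Then $\chi(S)\le1$, and the factor multiplying $\chi(S)^2$ is nonnegative by (15). Let $\lambda_j\to0$ and then $\varepsilon\to0$. Monotonicity gives $K_0(S_j)\to K(S)$, so the limiting upper bound is $\delta_S(W-W_j')$. Finally, let $W_j'$ approach a minimizer.

We use the classical device of sample splitting, applied to the rows. Reserve the first $m=\lceil N^{3/4}\rceil$ rows. Estimate each covariance of lag at most $N^{1/5}$ by $U_m(B)$, where $\mathbf z^\top B\mathbf z/N$ is the corresponding empirical covariance. Lemma 4 shows that each estimate has mean square error $O(N^{-1/2})$. The symbol $\hat S$ with these coefficients therefore satisfies, uniformly on $\mathcal P_b$,

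$$\mathrm E\sup_\omega\|\hat S-S\|\le cN^{1/5-1/4}+b/w(N^{1/5})\to0.$$

Let $C^{(j)}$ be $c_N(W_j')$ plus the estimator (7) for $(S_j,\lambda_j,W-W_j')$, built from the remaining rows. These rows still satisfy (2). Define

$$C_{N,n}=\sum_{j\le n}\pi_j(\hat S)\,C^{(j)},\qquad\pi_j(S)=\frac{e^{-nF_j(S)}}{\sum_{i\le n}e^{-nF_i(S)}}.$$

Given $\mathbf z$, the weights are independent of the $C^{(j)}$. Thus $\mathrm E[C_{N,n}\mid\mathbf z]=c_N(W)$. For fixed $n$ and $b$, convexity and Lemma 5 give

$$\begin{aligned}
N\,\mathrm E(C_{N,n}-c_N(W))^2&\le\sum_j\mathrm E[\pi_j(\hat S)\ell_j(\mathbf z)]\\
&\le\sum_j\pi_j(S)F_j(S)+o(1)\\
&\le\min_{j\le n}F_j(S)+\frac{\log n}n+o(1).
\end{aligned}$$

Part (ii) of Lemma 5 justifies replacing $\hat S$ by $S$ in the second line. The third line holds because $\pi(S)$ minimizes $\sum_j\pi_jF_j(S)+n^{-1}\sum_j\pi_j\log\pi_j$.

The errors are uniform on $\mathcal P_b$. Choose $n_N\to\infty$ so slowly that the error for $n=b=n_N$ tends to zero, and set $C_N^\star=C_{N,n_N}$. This choice does not depend on the law of the signal. For all $j$ and $b$,

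$$\limsup_{N\to\infty}\ \sup_{\mathcal P_b}\big\{N\,\mathrm E(C_N^\star-c_N(W))^2-F_j(S)\big\}\le0 .$$

The difference $C_N^\star-c_N(W)$ is orthogonal to functions of $\mathbf z$, so (19) proves (a).

For Gaussian laws in $\mathcal P_b$, $N$ times the mean square error of $c_N(W)$ converges uniformly to $v(S)$. Since $v$ and each $F_j$ are continuous, the upper bound in (b) follows as well.

### E. The lower bounds

First suppose that $S>0$, and take $\lambda=0$.

*A least favorable direction.* Let $W'\in\mathcal A$ attain $\delta^\star(S)$ and put $W_0=W-W'$. Let $D_0$ be the symbol in (5) for $S$ and $W_0$. The bilinear form behind (16) is symmetric, so minimality gives

$$\langle\operatorname{tr}W''(D_0-SW_0S)\rangle=0\qquad\text{for all }W''\in\mathcal A.\tag{20}$$

Put $\mathcal V=v(S)+\delta^\star(S)$, and consider

$$S_t=S+t(D_0+SW'S),\qquad|t|\le h/\sqrt N,$$

with $h$ fixed. For large $N$ these are positive spectra in any given neighborhood of $S$. By (16) and (20),

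$$2\frac{d\theta(S_t)}{dt}=2\big\langle\operatorname{tr}W_0D_0+2\operatorname{tr}W_0SW'S+\operatorname{tr}[(W'S)^2]\big\rangle=\mathcal V.\tag{21}$$

We show that the Fisher information of the data is $N(\mathcal V/4+o(1))$, uniformly in $t$.

*The score.* Take any sequence of values of $t$ in this range. Put $\Sigma=T(S_t)$, $Q=Q(\Sigma)$ and $A=QT(D_0)Q$. These differ from their values at $t=0$ by $O(N^{-1/2})$ in norm, so the limits in Lemmas 2 and 3 still apply.

Write $\mathbf z=\Sigma^{1/2}g$ with $g$ standard normal, and put $[B]=g^\top Bg-\operatorname{tr}B$. Let

$$P=\Sigma^{1/2}Q\Sigma^{1/2},\qquad B_0=\Sigma^{-1/2}T(D_0)\Sigma^{-1/2},\qquad B'=\Sigma^{1/2}T(W')\Sigma^{1/2}.$$

The score of $(\Phi,\mathbf z)$ is $s=\frac12[\Sigma^{-1/2}T(D_0+SW'S)\Sigma^{-1/2}]$. Since $T(SW'S)\sim\Sigma T(W')\Sigma$,

$$2s=[PB_0P+B']+R+o_{L^2}(\sqrt N),\qquad R=[B_0-PB_0P].$$

The first term is a function of the data. By (15) and (21), its second moment is

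$$2\,\mathrm E\operatorname{tr}\big[((A+T(W'))\Sigma)^2\big]=N(\mathcal V+o(1)).$$

The score of the data is $\mathrm E[s\mid\text{data}]$. It remains to prove that

$$\|\mathrm E[R\mid\text{data}]\|_{L^2}=o(\sqrt N).\tag{22}$$

*Proof of (22).* We use Gaussian integration by parts with a Gram determinant, as in the Malliavin calculus.

If $W''J=0$, then $c_N(W'')$ depends only on the uncompressed channels. Choose a basis $W_1,\dots,W_n$ of a complement of these symbols in $\mathcal A$, and put $B_i=\Sigma^{1/2}T(W_i)\Sigma^{1/2}$. The data are equivalent to $\Phi$, $Pg$ and the numbers $g^\top B_ig$ for $1\le i\le n$.

For a vector field $u(g)$, put $\partial^*u=g^\top u-\operatorname{div}u$. Define

$$u_0=(I-P)B_0(I+P)g,\qquad u_i=(I-P)B_ig\quad(i\ge1),\qquad m_{ij}=u_i^\top u_j/N .$$

The symmetric part of $(I-P)B_0(I+P)$ is $B_0-PB_0P$, so $\partial^*u_0=R$. For $i,j\ge1$, Lemmas 2 and 3 and equation (20) give

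$$\begin{aligned}
\mathrm Em_{0i}&=N^{-1}\operatorname{tr}\big[T(W_i)(T(D_0)-\Sigma\,\mathrm E[A]\,\Sigma)\big]\to0,\\
\mathrm Em_{ij}&\to\langle\operatorname{tr}W_i(S-SGS)W_jS\rangle .
\end{aligned}$$

The second limits form a positive definite matrix $\mathsf M_\infty$. Indeed, $S>0$, and $S-SGS$ is positive semidefinite with the same range as $J$.

Each $m_{ij}$ has variance $O(1/N)$. This holds given $\Phi$, and removing a row changes its conditional mean by $O(1/N)$. Thus $\mathsf M=(m_{ij})_{i,j\ge1}\to\mathsf M_\infty$ and $m_{0i}\to0$ in probability. Define the polynomial field

$$u=\frac1{\det\mathsf M_\infty}\Big[(\det\mathsf M)\,u_0-\sum_{i,j\ge1}(\operatorname{adj}\mathsf M)_{ij}\,m_{0j}\,u_i\Big],$$

with $u=u_0$ if $n=0$. It satisfies $Pu=0$ and $u^\top B_ig=u^\top u_i=0$ for $i\ge1$. For every smooth compactly supported function $\psi$ of $Pg$ and the $g^\top B_ig$, integration by parts gives

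$$\mathrm E[\psi\,\partial^*u\mid\Phi]=\mathrm E[u^\top\nabla_g\psi\mid\Phi]=0 .$$

Hence $\mathrm E[\partial^*u\mid\text{data}]=0$.

Write $u-u_0=\sum_{i=0}^nf_iu_i$. The $f_i$ are fixed polynomials in the $m_{jk}$, and they tend to zero in probability. All matrices involved have bounded norm. It follows that, in every $L^r$ with $r<\infty$,

$$f_i=o(1),\qquad\|\nabla f_i\|=O(N^{-1/2}),\qquad\|u_i\|+|\partial^*u_i|=O(N^{1/2}).$$

Since $\partial^*(f_iu_i)=f_i\,\partial^*u_i-u_i^\top\nabla f_i$, we get $\|\partial^*u-R\|_{L^2}=o(\sqrt N)$. This proves (22).

*Conclusion.* The Cramér–Rao inequality at $t=0$ now gives (c).

The van Trees inequality [13] bounds the Bayes risk below by $(d\theta/dt)^2$ divided by the sum of the mean Fisher information and the information of the prior. The squared-cosine prior on $|t|\le h/\sqrt N$ has information $\pi^2N/h^2$. Thus every estimator satisfies

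$$\sup_tN\,\mathrm E_{S_t}(\hat\theta-\theta(S_t))^2\ge\frac{\mathcal V^2/4}{\mathcal V/4+\pi^2/h^2+o(1)} .$$

Letting $N\to\infty$ and then $h\to\infty$ proves the lower bound in (b) for $S>0$.

If $S$ is singular, each of its neighborhoods contains a neighborhood of $S+\eta I$ for small $\eta>0$. Lemma 3 gives $\delta^\star(S+\eta I)\ge\delta^\star(S)$, and $v$ is continuous. The theorem is proved. ∎

### F. The comparisons

Let $p=d$. For a real vector $a\neq0$, put $s=a^\top Sa$ and $k=a^\top Ka$. If $S>0$, then

$$a^\top(S^{-1}+K^{-1})^{-1}a=\min_u\{u^*Su+(a-u)^*K(a-u)\}\le\frac{sk}{s+k},$$

as is seen by taking $u$ proportional to $a$. The fixed point equation and Jensen's inequality give

$$\gamma\le\Big\langle\frac s{s+k}\Big\rangle\le\frac{\langle s\rangle}{\langle s\rangle+k}.$$

These inequalities pass to singular $S$ when $k>0$. Thus $k\le(\alpha-1)\langle s\rangle$, strictly if $s$ is not constant. The same conclusion is immediate when $k=0$. This proves the assertions on $\Delta$.

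For (9), put $k'=(\sigma+\varepsilon)/(\gamma-\beta)$. The map $\Psi$ for $S+\varepsilon I$ and $\lambda=0$ satisfies $\Psi(k'I)\le\alpha(\beta k'+\sigma+\varepsilon)I=k'I$. By (11), $K\le\sigma I/(\gamma-\beta)$. Finally, (8) gives $\delta^\star\le4\operatorname{tr}[W\Gamma WK]$, and $W^2=I/4$.

### G. Very sparse matrices

To prove the Proposition, put $B=P_\Phi/r$. Its law is invariant under conjugation by signed permutations. Moreover, $\operatorname{tr}B=1$ and $\|B\|_F^2=1/r$. Hence $\mathrm EB=I/N$, which gives unbiasedness.

With $\sigma_1=\operatorname{Var}B_{11}$ and $\sigma_2=\mathrm EB_{12}^2$, the same properties give

$$N\sigma_1+N(N-1)\sigma_2=\mathrm E[1/r]-1/N,$$

$$\operatorname{Var}[C_N^\perp\mid\mathbf x,\mathbf y]=\frac{N\sigma_1}{N-1}\sum_t(x_ty_t-c_N)^2+\sigma_2\sum_{s\ne t}(x_s^2y_t^2+x_sy_sx_ty_t).$$

For Gaussian signals, the two sums have means $N(q(\Gamma)+o(1))$ and $N(N-1)(q(\Gamma)+o(1))$. It remains to bound $\mathrm E[N/r]$.

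Let $X$ have rows $\xi_k^\top$. Then $1/r\le\|X^\top X\|_F^2/\|X\|_F^4$ and $\mathrm E\|X^\top X\|_F^2=MN(M+N+\mu-2)$. Chernoff's bound, with $e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives

$$\Pr\big(\|X\|_F^2\le(1-\varepsilon)MN\big)\le e^{-\varepsilon^2MN/(2\mu)} .$$

This is exponentially small because $\mu=O(N)$, so redrawing a zero matrix has no asymptotic effect. Therefore $\limsup\mathrm E[N/r]\le1+\alpha+c_{4,\varphi}$. ∎
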